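# Exact convergence rates for the iteratively regularized Gauss–Newton method in diffusion coefficient identification with Morse–Smale states

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the identification of a smooth diffusion coefficient in dimension $d\le3$ from $L^R$ measurements, $2\le R\le\infty$, of the state generated by a smooth positive source with homogeneous Dirichlet conditions. Such a state always has critical points. We assume that its gradient flow is Morse–Smale and that the subgradient of the penalty is a $C^2$ function which does not vanish at these points. The benchmark source condition then holds if and only if $\theta>2R'$, where $R'$ is the conjugate exponent and $\theta\in[1,d]$ is computed from the Hessians at the maxima and saddles. This never happens for $L^2$ data, but it does for suitable three-dimensional problems with $R>3$. For $\theta<2R'$, under further nondegeneracy conditions and for a close initial guess, the iteratively regularized Gauss–Newton method with the discrepancy principle has a Bregman error of exact order $\delta^{(2m+\theta)/(2m+2+\theta/R)}$. Here $\delta$ is the noise level and $m$ is the order of the $W^{1,Q}$ or $H^m$ penalty.

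## 1. Introduction

We are concerned with recovering the coefficient $a$ in

$$A(a)u:=-\nabla\cdot(a\nabla u)=f\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega, \tag{1}$$

from the state $F(a)=A(a)^{-1}f$. Here $\Omega\subset\mathbb R^d$, $d\in\{1,2,3\}$, is bounded, connected and smooth. The source $f$ and the exact coefficient $a^\dagger$ are strictly positive functions in $C^\infty(\overline\Omega)$. We abbreviate

$$u=F(a^\dagger),\qquad b=\nabla u,\qquad A=A(a^\dagger),\qquad Th=F'(a^\dagger)h=A^{-1}\nabla\cdot(hb).$$

With $\|\cdot\|_q$ denoting the $L^q$ norm, the data satisfy

$$\|u^\delta-u\|_R\le\delta \tag{2}$$

for a fixed $R\in[2,\infty]$, whose conjugate exponent is $R'$. The preimage space $X$, with norm $\|\cdot\|$, is one of the following.

* (W) $X=W^{1,Q}(\Omega)$ with $d<Q<\infty$, $Q\ge2$ and $\|h\|^Q=\int_\Omega(|\nabla h|^Q+|h|^Q)$. We put $m=1$ and $p=Q$.
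* (H) $X=H^m(\Omega)$ with an integer $m\ge2$. We put $p=2$.

The domain of $F$ is $\mathcal D(F)=\{a\in X:a\ge\underline a\}$, where $0<\underline a<\min a^\dagger$.

Starting from a guess $a_0^\delta=a_0$, the iteratively regularized Gauss–Newton method (IRGNM) computes

$$a_{k+1}^\delta=\operatorname*{argmin}_{a\in\mathcal D(F)}\ \|T_k(a-a_k^\delta)+g_k\|_R^r+\alpha_k\|a-a_0\|^p, \tag{3}$$

where $r>1$, $T_k=F'(a_k^\delta)$ and $g_k=F(a_k^\delta)-u^\delta$. Let $e^0=a^\dagger-a_0$, $\mathcal P(a)=\frac1p\|a-a_0\|^p$ and $\xi=\mathcal P'(a^\dagger)=J_p(e^0)$, with $J_p$ the duality mapping. Errors are measured by the Bregman distance

$$D(a)=\mathcal P(a)-\mathcal P(a^\dagger)-\langle\xi,a-a^\dagger\rangle. \tag{4}$$

Problem (1) is a standard example for regularization in Hilbert spaces [6, 8] and in Banach spaces [11, 12]. Kaltenbacher and Hofmann [11] proved the rate $O(\delta)$ for (3) under the benchmark source condition, which here reads

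$$\exists\,w\in L^{R'}(\Omega)\ \ \forall h\in X:\qquad\langle\xi,h\rangle=\int_\Omega w\,Th. \tag{5}$$

They observed that this is a transport equation for $z=A^{-1}w$, namely

$$-b\cdot\nabla z=\xi\quad\text{in }\Omega,\qquad z=0\quad\text{on }\partial\Omega. \tag{6}$$

More generally, they obtained the rate $O(\delta^{2\nu/(1+\nu)})$ under the variational inequality

$$|\langle\xi,h\rangle|\le\beta\,D(a^\dagger+h)^{\frac{1-\nu}2}\|Th\|_R^\nu,\qquad 0<\nu\le1. \tag{7}$$

Extensions of this theory can be found in [9, 10]. The sufficient condition for (5) given in [11] concerns $d=1$ and requires $u'$ to stay away from zero. Under the boundary condition in (1), however, $u$ always has a critical point. We therefore ask whether (5) can hold for typical smooth coefficients, and how fast the method converges when it does not.

Stability estimates for (1) which allow critical points are given in [1, 2, 16]. Nickl and Paternain [14] found obstructions to solving (6) in $H^2$. The closest work is that of Liu, Chang and Hu [13] on estimating linear functionals of $a$ in white noise. For states with exactly one critical point, assumed nondegenerate, they showed that the trace of the Hessian divided by its extreme eigenvalue acts as an effective dimension. For one critical point, $R=2$ and Hilbert norms, the obstruction in theorem 1 and the exponent $\nu$ below are contained in their results. Isotropic smoothing of $z$ and perturbations transported to the boundary also occur in their proofs.

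The purpose of this paper is to treat states with any number of maxima and saddles, to cover all $R\in[2,\infty]$, and to determine the error of the IRGNM from above and from below. At a critical point $c$ of $u$, the matrix $H_c=-\nabla^2u(c)$ has trace $f(c)/a^\dagger(c)>0$. Let $k_c\ge1$ be the number of its positive eigenvalues (the index), $\Lambda_c$ their sum and $\mu_c$ the largest of them. We define

$$\theta_c=\frac{\Lambda_c}{\mu_c}\in[1,k_c],\qquad\theta=\min_c\theta_c. \tag{8}$$

Under the transversality, smoothness and nondegeneracy conditions of section 2, we show that (5) is equivalent to $\theta>2R'$. For $\theta<2R'$, the best exponent in (7) and, for $a_0$ close to $a^\dagger$, the exact exponent of the Bregman error are

$$\nu=\frac{2m+\theta}{2m+4-\theta+2\theta/R},\qquad\kappa=\frac{2\nu}{1+\nu}=\frac{2m+\theta}{2m+2+\theta/R}. \tag{9}$$

In the presence of saddles, $z$ is singular along curves or surfaces, and a characteristic may pass several critical points. The main step is a volume estimate for such characteristics (proposition 1).

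We write $\lesssim$ and $\asymp$ for one-sided and two-sided bounds whose constants depend only on the fixed problem and on the auxiliary objects chosen for it.

## 2. Assumptions and the gradient flow of the state

Extend $u$ to a function in $C_c^\infty(\mathbb R^d)$ and let $\psi_s$ be the flow of $-b$. By Hopf's lemma, $-b$ points strictly outwards on $\partial\Omega$, so a trajectory which leaves $\overline\Omega$ never returns. Let $t_*(x)\in[0,\infty]$ be the exit time. The set $\Sigma=\{t_*=\infty\}$ is a compact subset of $\Omega$, and $t_*$ is smooth on $\overline\Omega\setminus\Sigma$.

For a nondegenerate critical point $c\in\Omega$, let $\mathcal S_c$ and $\mathcal U_c$ be its stable and unstable manifolds under $\psi$. Their dimensions are $d-k_c$ and $k_c$. We use the following conditions.

* (A1) The flow is Morse–Smale: all critical points in $\Omega$ are nondegenerate, and each $\mathcal U_c$ meets each $\mathcal S_{c'}$ transversally.
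* (A2) The critical points with $\theta_c=\theta$ all have the same index.
* (A3) $\langle\xi,h\rangle=\int_\Omega\xi h$ with a function $\xi\in C^2(\overline\Omega)$.
* (A4) If $p>2$, then $e^0\in C^1(\overline\Omega)$ and $\nabla e^0\ne0$ on $\Sigma$.

Under (A1), $\Sigma$ is the union of the $\mathcal S_c$ and has measure zero. For the lower bounds, we call a critical point $c$ *active* if $\xi(c)\ne0$ and some solution of $\dot\gamma=b(\gamma)$ which enters $\Omega$ through $\partial\Omega$ satisfies

$$\gamma(t)=c+e^{-\mu_ct}v+O(e^{-2\mu_ct})\quad\text{as }t\to\infty,\qquad v\ne0. \tag{10}$$

**Remark 1.** Assume (A1). If $\mathcal U_c\setminus\{c\}$ meets $\mathcal S_{c'}$, the intersection contains a trajectory and has dimension $k_c-k_{c'}$. Hence $k_{c'}<k_c$.

A trajectory satisfying (10) exists for each eigenvector $v$ belonging to $\mu_c$. Indeed, for large $t$ the equation

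$$y(t)=e^{-\mu_ct}v-\int_t^\infty e^{(s-t)H_c}\big(b(c+y(s))+H_cy(s)\big)\,ds$$

is solvable by contraction in the norm $\sup e^{\mu_ct}|y(t)|$. If $c$ has the least index among all critical points, this trajectory cannot lie in $\Sigma$. Thus *a critical point of least index is active as soon as $\xi(c)\ne0$*.

If there is no saddle, there is only one critical point, since the basins of the maxima are disjoint open sets covering $\Omega$. If there is only one critical point, or if some critical point has index one, then (A2) holds and the points of least index satisfy $\theta_c=\theta$. This covers all cases with $d\le2$.

In case (W) with $Q=2$ or $Q\ge4$, condition (A3) holds for every smooth $e^0$ with vanishing normal derivative, because then $\xi=-\nabla\cdot(|\nabla e^0|^{Q-2}\nabla e^0)+|e^0|^{Q-2}e^0$.

We first record the properties of $D$ and $F$ that we need. Part (b) is a tangential cone condition of the type proved in [8, 12]. We include the argument in order to cover all $R\in[2,\infty]$.

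**Lemma 1.**

*(a) Under (A4) there is an open set $V$ with $\Sigma\subset V\subseteq\Omega$ such that, for $h\in X$,*

$$\begin{aligned}&\|h\|^p+\|h\|_{H^m(V)}^2+|\langle\xi,h\rangle|^2\lesssim D(a^\dagger+h),\\&D(a^\dagger+h)\lesssim\|h\|_{H^m(\Omega)}^2\quad\text{if }\|h\|_{W^{1,\infty}}\le1.\end{aligned} \tag{11}$$

*For $p=2$ one can take $V=\Omega$.*

*(b) For $a,\tilde a$ in a sufficiently small ball of $X$ around $a^\dagger$,*

$$\|F(\tilde a)-F(a)-F'(a)(\tilde a-a)\|_R\lesssim\|\tilde a-a\|\,\|F(\tilde a)-F(a)\|_R. \tag{12}$$

**Proof.** (a) For $p=2$ we have $D(a^\dagger+h)=\frac12\|h\|^2$. For $p=Q>2$, Taylor's formula gives

$$D(a^\dagger+h)\asymp\|h\|^Q+\int_\Omega\big(|\nabla e^0|^{Q-2}|\nabla h|^2+|e^0|^{Q-2}h^2\big).$$

This yields the upper bound and, by the Cauchy–Schwarz inequality, the bound for $\langle\xi,h\rangle$. Let $V$ be a finite union of balls which cover $\Sigma$ and on whose closures $\nabla e^0\ne0$. As $e^0$ does not vanish identically on any of them, Poincaré's inequality gives the bound for $\|h\|_{H^1(V)}$.

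(b) In case (H) we use $X\subset W^{1,Q}$ with $Q=6$. For $h=\tilde a-a$ and $y=F(\tilde a)-F(a)$, the remainder in (12) equals

$$A(a)^{-1}\nabla\cdot(h\nabla y)=-\frac{hy}a-A(a)^{-1}\nabla\cdot\Big(ay\nabla\frac ha\Big).$$

Let $1/s=1/R+1/Q$. The operator $A(a)^{-1}\nabla\cdot$ is bounded from $L^s$ to $W_0^{1,s}$ for $a=a^\dagger$, and uniformly for nearby $a$ by a Neumann series. The value $s=1$ occurs only for $d=1$, where boundedness follows by integration. Since $Q>d$, we have $W^{1,s}\subset L^R$ and $W^{1,Q}\subset L^\infty$. Hölder's inequality now gives (12). □

Next we describe the passage near a nondegenerate critical point $c$, with $k=k_c$. By the stable manifold theorem there are smooth coordinates $(x_+,x_-)\in\mathbb R^k\times\mathbb R^{d-k}$, centred at $c$, in which $\psi$ solves

$$\dot x_+=(H_++O(|x|))x_+,\qquad\dot x_-=-(H_-+O(|x|))x_-. \tag{13}$$

Here the $O$-terms are smooth, $H_\pm\ge2\omega>0$ are symmetric, and $\operatorname{tr}H_+=\Lambda_c$. Let $N=\{|x_+|\le\varrho,\ |x_-|\le\varrho\}$ with a small fixed $\varrho$. A set has *slope at most* $\varsigma$ if $|x_--x'_-|\le\varsigma|x_+-x'_+|$ for any two of its points.

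The following lemma is a version of the inclination lemma [15] and the volume lemma [3]. We write $\mathcal H^k$ for Hausdorff measure.

**Lemma 2.** *Let $\Gamma\subset N$ be a Borel set of slope at most one. Let $\Gamma(t)$ consist of those points of $\Gamma$ whose trajectories stay in $N$ during $[0,t]$. Then:*

*(a) $|(\psi_sx)_+|\le\varrho e^{-\omega(t-s)}$ and $|(\psi_sx)_-|\le|x_-|e^{-\omega s}$ for $x\in\Gamma(t)$ and $0\le s\le t$;*

*(b) $\psi_t\Gamma(t)$ has slope at most $e^{-\omega t}$;*

*(c) $\mathcal H^k(\psi_tB)\asymp e^{\Lambda_ct}\mathcal H^k(B)$ for Borel sets $B\subset\Gamma(t)$;*

*(d) if $\Gamma=N\cap\{x_-=\mathrm{const}\}$, then $\psi_t\Gamma(t)$ projects onto the whole ball $|x_+|\le\varrho$.*

**Proof.** Part (a) follows directly from (13). For small $\varrho$, the mean value theorem and (a) show that the difference $y$ of two trajectories in $N$ satisfies

$$\frac d{ds}|y_+|\ge\frac{3\omega}2|y_+|-\frac\omega2|y_-|,\qquad\frac d{ds}|y_-|\le-\omega|y_-|+\omega e^{-\omega s}|y_+|. \tag{14}$$

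While $\varsigma=|y_-|/|y_+|\le1$, this gives $\dot\varsigma\le-2\omega\varsigma+\omega e^{-\omega s}$, which proves (b).

The set $\Gamma$ lies in a Lipschitz graph and has a tangent plane almost everywhere. The logarithmic time derivative of the tangential Jacobian of $\psi_s$ is the trace, on the transported plane, of the derivative of the vector field. By (a) and (b) it equals $\Lambda_c+O(e^{-\omega s}+e^{-\omega(t-s)})$. Integration and the area formula give (c).

In (d), the map $x\mapsto(\psi_tx)_+$ is continuous and injective on the compact set $\Gamma(t)$, and its image contains $0$. Points with $|(\psi_tx)_+|<\varrho$ are interior points of $\Gamma(t)$ in the plane $\{x_-=\mathrm{const}\}$. By invariance of domain, the image is both open and closed in the open ball. □

To measure expansion along whole trajectories, fix a smooth positive function $\mu$ with $\mu(c)=\mu_c$ at every critical point. Put

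$$M_s(x)=\exp\int_0^s\mu(\psi_\sigma x)\,d\sigma,\qquad M(x)=M_{t_*(x)}(x)\in[1,\infty].$$

**Proposition 1.** *Under (A1), for $x\in\overline\Omega$ and finite $s\in[0,t_*(x)]$,*

$$|\nabla^j\psi_s(x)|+|\nabla^j\log M_s(x)|\lesssim M_s(x)^j,\qquad j=1,2. \tag{15}$$

*If (A2) holds as well, then*

$$|\{x\in\overline\Omega:M(x)>\lambda\}|\lesssim\lambda^{-\theta},\qquad\lambda>0. \tag{16}$$

**Proof.** Nondegeneracy gives $1/|b|\lesssim\sum_c|u-u(c)|^{-1/2}$. Using $u$ as the parameter, we see that trajectories in $\overline\Omega$ have uniformly bounded length $\int|b|\,ds$. The largest eigenvalue of $-\nabla^2u$ is Lipschitz and agrees with $\mu$ at the critical points, so it is at most $\mu+C|b|$. Hence the linearized flow from time $\sigma$ to time $s$ has norm $\lesssim M_s/M_\sigma$. This bounds $\nabla\psi_s$, and variation of constants gives

$$|\nabla^2\psi_s|\lesssim\int_0^s\frac{M_s}{M_\sigma}M_\sigma^2\,d\sigma\lesssim M_s^2.$$

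Finally $|\nabla^j\log M_s|\lesssim\int_0^sM_\sigma^j\,d\sigma\lesssim M_s^j$, which proves (15).

We prove (16) by an induction over the index. Let $k_0$ be the common index in (A2), and choose $\theta^+>\theta$ below all those $\theta_c$ which differ from $\theta$. Put $s_k=\theta^+$ for $k<k_0$ and $s_k=\theta$ for $k\ge k_0$. Every critical point $c$ of index $k$ then satisfies

$$s_k\le\min\{\theta_c,s_{k-1}\},\qquad s_k<\max\{\theta_c,s_{k-1}\}. \tag{17}$$

Let $k(x)=k_c$ on $\mathcal S_c$ and $k(x)=0$ off $\Sigma$. A subspace $L$ is called *admissible* at $x\in\mathcal S_c$ if it is transversal to $\mathcal S_c$ at $x$. Off $\Sigma$, every subspace is admissible. An *$(L,\varepsilon)$-graph at $x$* is a Borel set $\Gamma\subset\overline\Omega\cap B_\varepsilon(x)$ such that $\operatorname{dist}(y-y',L)\le\varepsilon|y-y'|$ for $y,y'\in\Gamma$.

We claim that for each admissible pair $(x,L)$ there are $\varepsilon\in(0,\frac12)$ and $C$ such that

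$$\mathcal H^{\dim L}(\Gamma\cap\{M>\lambda\})\le C\min\{1,\lambda^{-s_{k(x)}}\} \tag{18}$$

for all these graphs and all $\lambda>0$. Taking $L=\mathbb R^d$ and using the compactness of $\overline\Omega$ then gives (16).

If $k(x)=0$, then $M$ is bounded near $x$ and (18) is clear. Let $x\in\mathcal S_c$, $k=k_c$, and suppose that the claim holds for smaller indices. By slicing $\Gamma$ and applying Fubini's theorem, we may replace $L$ by a $k$-dimensional subspace that is still transversal to $\mathcal S_c$.

The trajectory of $x$ eventually lies in $\{x_+=0\}$. There the linearization of (13) is triangular, so the slope of $\nabla\psi_s(x)L$ tends to zero. Thus, for some fixed $s$ and small $\varepsilon$, the set $\psi_s\Gamma$ lies in $N$ and has slope at most one. This fixed diffeomorphism changes $M$ and $\mathcal H^k$ by bounded factors, so we may replace $\Gamma$ by its image.

Put $B_n=\Gamma(n)\setminus\Gamma(n+1)$. These sets cover $\Gamma$ up to at most one point. Points of $\psi_nB_n$ leave $N$ within unit time, so they satisfy $|x_+|\ge\varrho_1$ for a fixed $\varrho_1>0$. By lemma 2, $\psi_nB_n$ has slope at most $e^{-\omega n}$ and lies within $\varrho e^{-\omega n}$ of the compact set

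$$\mathcal A=\{\varrho_1\le|x_+|\le\varrho,\ x_-=0\}\subset\mathcal U_c.$$

By (A1) and remark 1, every $y\in\mathcal A$ has $k(y)<k$, and the tangent space of $\mathcal U_c$ is admissible at $y$. The induction hypothesis and a finite covering of $\mathcal A$ therefore provide $n_0$, independent of $\Gamma$, such that

$$\mathcal H^k(\psi_nB_n\cap\{M>\lambda\})\lesssim\min\{1,\lambda^{-s_{k-1}}\},\qquad n\ge n_0.$$

After decreasing $\varepsilon$, the sets $B_n$ with $n<n_0$ are empty. On $B_n$ we have $M\asymp e^{\mu_cn}M\circ\psi_n$ by lemma 2(a). Now lemma 2(c) and (17) yield

$$\mathcal H^k(\Gamma\cap\{M>\lambda\})\lesssim\sum_{n\ge0}e^{-\theta_c\mu_cn}\min\{1,(\lambda e^{-\mu_cn})^{-s_{k-1}}\}\lesssim\min\{1,\lambda^{-s_k}\}.$$

This completes the induction. □

## 3. Source conditions and variational inequalities

For $\zeta\in C^2(\overline\Omega)$ vanishing on $\partial\Omega$ and $h\in X$, integration by parts gives

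$$\int_\Omega(A\zeta)\,Th=-\int_\Omega h\,b\cdot\nabla\zeta. \tag{19}$$

Under (A3), the solution of (6) along characteristics is

$$z(x)=-\int_0^{t_*(x)}\xi(\psi_sx)\,ds,\qquad z\in C^2(\overline\Omega\setminus\Sigma). \tag{20}$$

Given an open set $V$ with $\Sigma\subset V\subseteq\Omega$, choose $\chi_0\in C_c^\infty(V)$ equal to one near $\Sigma$. Put

$$z^0=(1-\chi_0)z\in C^2(\overline\Omega),\qquad z^1=\chi_0z,\qquad\xi^1=\chi_0\xi-z\,b\cdot\nabla\chi_0\in C_c^2(V).$$

**Lemma 3.** *Under (A1)–(A3) we have $-b\cdot\nabla z^1=\xi^1$ in the sense of distributions. Moreover, $z^1=\sum_{n\ge0}z_n$ with $z_n\in C_c^2(\Omega)$ and*

$$\|z_n\|_{W^{j,q}}\lesssim e^{n(j-\theta/q)},\qquad j=0,1,2,\quad1\le q<\infty. \tag{21}$$

**Proof.** Off $\Sigma$ we have $z^1=-\int_0^\infty\xi^1\circ\psi_s\,ds$. By (16), $\|\xi^1\circ\psi_s\|_1$ decays exponentially in $s$. Applying $-b\cdot\nabla$ to $-\int_0^S\xi^1\circ\psi_s\,ds$ gives $\xi^1-\xi^1\circ\psi_S$, and the limit $S\to\infty$ proves the first assertion.

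Choose $\chi\in C_c^\infty(-1,1)$ with $\sum_{n\ge0}\chi(\cdot-n)=1$ on $[0,\infty)$, and set

$$z_n(x)=-\int_0^\infty\xi^1(\psi_sx)\,\chi(\log M_s(x)-n)\,ds.$$

For each $x$, the integrand is supported in an $s$-interval of bounded length on which $M_s(x)\asymp e^n$. Hence $|\nabla^jz_n|\lesssim e^{jn}$ by (15). These derivatives vanish outside $\{M>e^{n-1}\}$, so (16) gives (21). □

Fix a radial $\rho\in C_c^\infty(B_1(0))$ with integral one and vanishing moments of orders $1,\dots,2m+1$. For a kernel $K$ write $K_\ell=\ell^{-d}K(\cdot/\ell)$, and let $S_\ell y=\rho_\ell*y$. As in [5], we study the commutator of smoothing and transport. For smooth $\varphi$, Taylor's formula gives

$$[\varphi,S_\ell]y:=\varphi S_\ell y-S_\ell(\varphi y)=\sum_{1\le|\iota|\le n}\frac{\ell^{|\iota|}}{\iota!}(x^\iota\rho)_\ell*(y\,\partial^\iota\varphi)+O\big(\ell^{n+1}|\rho|_\ell*|y|\big). \tag{22}$$

**Proposition 2.** *Assume (A1)–(A3) and $\theta<2R'$. With $\nu$ from (9), every open $V$ with $\Sigma\subset V\subseteq\Omega$ satisfies*

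$$|\langle\xi,h\rangle|\lesssim\|h\|_{H^m(V)}^{1-\nu}\|Th\|_R^\nu+\|Th\|_R,\qquad h\in X. \tag{23}$$

**Proof.** For small $\ell$, put $\zeta_\ell=z^0+S_\ell z^1$. By (21),

$$\|\zeta_\ell\|_{W^{2,R'}}\lesssim1+\sum_n\min\{\ell^{-2},e^{2n}\}e^{-n\theta/R'}\lesssim\ell^{\theta/R'-2}.$$

The defect in the transport equation is supported in a fixed compact subset of $V$ and equals

$$r_\ell:=\xi+b\cdot\nabla\zeta_\ell=(\xi^1-S_\ell\xi^1)+\nabla\cdot[b,S_\ell]z^1-[\Delta u,S_\ell]z^1.$$

The first term is $O(\ell^{m+2})$ in $H^{-m}(\mathbb R^d)$, by the moment conditions and Plancherel's theorem.

For the commutators we use (22) with $n=m+1$. The remainder is $O(\ell^{m+2})$ in $L^2$. Each kernel $K=x^\iota\rho$ in the sum has vanishing moments up to order $m$, so that

$$\|K_\ell*y\|_{H^{1-m}}\lesssim\ell^{m-1}\min\{\|y\|_2,\ \ell^2\|y\|_{H^2}\}.$$

Since $\theta<4$, it follows from (21) that

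$$\|[\varphi,S_\ell]z^1\|_{H^{1-m}}\lesssim\ell^{m+2}+\ell^m\sum_n\min\{1,\ell^2e^{2n}\}e^{-n\theta/2}\lesssim\ell^{m+\theta/2}.$$

Hence $\|r_\ell\|_{H^{-m}}\lesssim\ell^{m+\theta/2}$. By (19) we have $\int\xi h=\int(A\zeta_\ell)Th+\int r_\ell h$, and therefore

$$|\langle\xi,h\rangle|\lesssim\ell^{\theta/R'-2}\|Th\|_R+\ell^{m+\theta/2}\|h\|_{H^m(V)},\qquad0<\ell\le\ell_0.$$

Taking the infimum over $\ell\in(0,\ell_0]$ gives (23). □

To show that this estimate is sharp, we locate a large set on which $z$ oscillates at scale $\ell$. Let $(\epsilon_0,\epsilon_1,\epsilon_2,\epsilon_3)=(-1,3,-3,1)$ be the coefficients of a third difference.

**Lemma 4.** *Assume (A1) and (A3), and let $c$ be active. There is a vector $v$ such that, for all small $\ell$, some Borel set $E$ with $|E|\asymp\ell^{\theta_c}$ satisfies*

$$\operatorname{sgn}\xi(c)\sum_{j=0}^3\epsilon_j\,z(x+j\ell v)\gtrsim1,\qquad x\in E. \tag{24}$$

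*The points $x+j\ell v$ lie in a fixed compact subset of $\Omega$ and have exit times $O(|\log\ell|)$.*

**Proof.** Let $t_j=\mu_c^{-1}\log(1+j)$. Shift time in (10), which rescales $v$, so that $\gamma([-t_3,\infty))$ lies in the interior of $N$. This curve is contained in $\{x_-=0\}$ and does not meet $\Sigma$.

Define $t$ by $\ell=e^{-\mu_ct}$. For small $\varepsilon>0$, let $E$ consist of the points whose trajectories stay in $N$ during $[0,t]$ and which satisfy

$$|x_-|\le\varepsilon,\qquad|(\psi_tx)_+-\gamma(0)_+|\le\varepsilon.$$

Lemma 2(c), (d) and Fubini's theorem give $|E|\asymp\varepsilon^de^{-\Lambda_ct}=\varepsilon^d\ell^{\theta_c}$. For $x\in E$, put $y(s)=\psi_sx-\gamma(t-s)$. Lemma 2(a) and backward integration of the first inequality in (14) show that

$$|y(s)|\lesssim\varepsilon(e^{-\omega s}+e^{-\omega(t-s)}),\qquad0\le s\le t. \tag{25}$$

We return to Euclidean coordinates, in which (25) remains valid. The constants below do not depend on $\varepsilon$. The curve $\tilde x(s)=\gamma(t-t_j-s)+y(s)$ is an approximate trajectory: by (10) and the boundedness of $\nabla^2b$,

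$$\tilde x(0)=x+j\ell v+O(\ell^2),\qquad|\dot{\tilde x}+b(\tilde x)|\lesssim|y(s)|e^{-\mu_c(t-s)}.$$

The largest eigenvalue of $-\nabla^2u(x')$ is at most $\mu_c+C|x'-c|$. Hence the weighted error $\phi(s)=e^{\mu_c(t-s)}|\psi_s(x+j\ell v)-\tilde x(s)|$ satisfies

$$\dot\phi\le C\big(|\tilde x-c|+e^{-\mu_c(t-s)}\phi\big)\phi+C|y|,\qquad\phi(0)\lesssim\ell.$$

Here $\int_0^t|\tilde x-c|\lesssim1$ and $\int_0^t|y|\lesssim\varepsilon$. Gronwall's inequality gives $\phi\lesssim\varepsilon+\ell$ as long as $\phi\le1$, and hence on all of $[0,t]$ when $\varepsilon$ and $\ell$ are small.

The trajectories of $x+j\ell v$ and $\gamma(t-t_j)$ thus differ by $O(\varepsilon+\ell)$, both uniformly on $[0,t]$ and in $L^1(0,t)$. At time $t$ they are close to $\gamma(-t_j)$, near which $z$ and $t_*$ are $C^1$. This proves the assertion on exit times. By (20) it also gives

$$z(x+j\ell v)=z(\gamma(t-t_j))+O(\varepsilon+\ell)=z(\gamma(t))+\xi(c)t_j+O(\varepsilon+\ell).$$

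The sum in (24) therefore equals $\mu_c^{-1}\xi(c)\log\frac{32}{27}+O(\varepsilon+\ell)$. It remains to fix a sufficiently small $\varepsilon$. □

**Proposition 3.** *Assume (A1) and (A3), and let $c$ be active. For all small $\ell$ there is $h_\ell\in C^\infty(\overline\Omega)$ such that, for each $j\ge0$ and $2\le q\le\infty$,*

$$\langle\xi,h_\ell\rangle\gtrsim\ell^{\theta_c},\qquad\|h_\ell\|_{W^{j,q}}\lesssim\ell^{-j+\theta_c/q},\qquad\|Th_\ell\|_q\lesssim\ell^{2+\theta_c/q}. \tag{26}$$

**Proof.** We treat $\xi(c)>0$; otherwise change the sign of $h_\ell$. The set $\Omega'=\psi_1(\Omega)$ is a neighbourhood of $\overline\Omega$. On $\Omega'$ define

$$g=\sum_{j=0}^3\epsilon_j\mathbf 1_{E+j\ell v},\qquad\mathcal J_s=\det\nabla\psi_{-s},\qquad h^0=-\int_0^\infty(g\circ\psi_{-s})\,\mathcal J_s\,ds.$$

By lemma 4 the integrand vanishes for $s>C|\log\ell|$. It solves the continuity equation $\partial_sy=\nabla\cdot(yb)$, so $\nabla\cdot(h^0b)=g$. A change of variables, (20) and (24) give

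$$\int_\Omega\xi h^0=\int_\Omega zg\gtrsim\ell^{\theta_c}.$$

Inside $\Omega$, equation (1) implies $\partial_s\log((a^\dagger\circ\psi_{-s})\mathcal J_s)=-(f/a^\dagger)\circ\psi_{-s}$. Thus $\sup_{\Omega'}\mathcal J_s$ decays exponentially. The $L^q(\Omega')$ norm of the integrand is at most $\|g\|_q\sup\mathcal J_s^{1-1/q}$, and we obtain

$$\|h^0\|_q\lesssim\ell^{\theta_c/q}\quad(q\ge2),\qquad\|h^0\|_1\lesssim\ell^{\theta_c}|\log\ell|. \tag{27}$$

In a fixed collar of $\partial\Omega$ we have $g=0$. There the trajectories cross the boundary transversally, and $h^0$ changes along them by bounded factors. The layer $Z=\{\operatorname{dist}(\cdot,\partial\Omega)<\ell\}$ therefore satisfies

$$\|h^0\|_{L^q(Z)}\lesssim\ell^{1/q}\|h^0\|_q,\qquad1\le q\le\infty. \tag{28}$$

Set $h_\ell=S_\ell h^0$ on $\overline\Omega$. The second bound in (26) follows from (27). The first follows because, by (28), $|\int_\Omega\xi(h_\ell-h^0)|\lesssim\ell\|h^0\|_1=o(\ell^{\theta_c})$.

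For the third bound we write $\nabla\cdot(h_\ell b)=S_\ell g+\nabla\cdot[b,S_\ell]h^0$ and express the leading terms as Laplacians. Taking the third difference of the Newton potential of $\rho$ gives

$$\sum_j\epsilon_j\rho(\cdot-jv)=\Delta K^0,\qquad|K^0(x)|\lesssim(1+|x|)^{-d-1}.$$

Since $\rho$ is radial with vanishing second moments, $x_i\rho$ is orthogonal to all harmonic polynomials. Hence $x_i\rho=\Delta K^i$ with $K^i\in C_c^\infty(B_1(0))$. Now (22) with $n=1$ yields

$$\nabla\cdot(h_\ell b)=\Delta\Phi+\nabla\cdot G,\qquad\Phi=\ell^2K^0_\ell*\mathbf 1_E+\ell^2\sum_{i,j=1}^d(\partial_jK^i)_\ell*(h^0\partial_ib_j),$$

where $\|G\|_q\lesssim\ell^2\|h^0\|_q$. We have

$$\|\Phi\|_{L^q(\Omega)}+\|\Phi\|_{L^q(\partial\Omega)}+\|G\|_{L^q(\Omega)}\lesssim\ell^{2+\theta_c/q}.$$

Indeed, the interior bounds follow from Young's inequality and (27). On $\partial\Omega$, the first term of $\Phi$ is $O(\ell^3|E|)$, and the $L^q$ norm of the second is $\lesssim\ell^{2-1/q}\|h^0\|_{L^q(Z)}$, to which (28) applies.

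Finally,

$$Th_\ell=-\frac\Phi{a^\dagger}+\Pi+A^{-1}\nabla\cdot\Big(G+\Phi\frac{\nabla a^\dagger}{a^\dagger}\Big),$$

where $A\Pi=0$ and $\Pi=\Phi/a^\dagger$ on $\partial\Omega$. The Poisson operator of $A$ is bounded from $L^q(\partial\Omega)$ to $L^q(\Omega)$, and $A^{-1}\nabla\cdot$ is bounded on $L^q(\Omega)$, for $2\le q\le\infty$. This proves the third bound. □

We can now decide when the benchmark condition holds.

**Theorem 1.** *Assume (A1) and (A3).*

*(i) If $\theta>2R'$, then (5) holds.*

*(ii) If $\theta\le2R'$ and $\xi(c)\ne0$ at some critical point $c$ of least index, then (5) fails.*

**Proof.** (i) Since $\theta>2$, every critical point has index three, so (A2) holds. By (21), the series $\sum z_n$ converges in $W^{2,R'}$. Applying (19) to $z^0+\sum_{n\le n_1}z_n$ and letting $n_1\to\infty$ gives (5) with $w=Az$.

(ii) By remark 1, $c$ is active. Either it is the only critical point or $k_c\le2$, and in both cases $\theta_c\le2R'$. By (26), the functions $y_\ell=\ell^{-\theta_c}Th_\ell$ are bounded in $L^R$ and tend to zero in $L^2$. As $L^2$ is dense in $L^{R'}$, we get $\int wy_\ell\to0$ for every $w\in L^{R'}$. Condition (5) would give $\int wy_\ell=\ell^{-\theta_c}\langle\xi,h_\ell\rangle\gtrsim1$, a contradiction. □

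**Remark 2.** The inequality $\theta>2R'$ requires $d=3$, $R>3$ and the absence of saddles. For $R=\infty$ it says that the three eigenvalues of $H_c$ at the maximum are the side lengths of a nondegenerate triangle.

**Theorem 2.** *Assume (A1)–(A4) and $\theta<2R'$.*

*(i) There is $\beta$ such that (7) holds for all $h\in X$, with $\nu$ from (9).*

*(ii) If some active critical point has $\theta_c=\theta$, then (7) fails for every exponent in $(\nu,1]$, for every $\beta$ and in every neighbourhood of $h=0$.*

**Proof.** (i) Write $D=D(a^\dagger+h)$. If $\|Th\|_R\le D^{1/2}$, combine (23) with (11). Otherwise (11) gives $|\langle\xi,h\rangle|\lesssim D^{1/2}\le D^{(1-\nu)/2}\|Th\|_R^\nu$.

(ii) The functions $h=\ell^{2m}h_\ell$ tend to zero in $X$ and in $W^{1,\infty}$. By (26) and (11),

$$\langle\xi,h\rangle\gtrsim\ell^{2m+\theta},\qquad D(a^\dagger+\varepsilon h)\lesssim\varepsilon^2\ell^{2m+\theta}\quad(|\varepsilon|\le1),\qquad\|Th\|_R\lesssim\ell^{(2m+\theta)/\kappa}. \tag{29}$$

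For an exponent $\tilde\nu\in(\nu,1]$, the right-hand side of (7) is $O(\ell^{(2m+\theta)(1+\tilde\nu/\nu)/2})$. This is of smaller order than the left-hand side. □

**Remark 3.** If (A2) fails, the proof of (16) works with $s_k=\theta'$ for any $0<\theta'<\theta$. Thus proposition 2 and theorem 2(i) hold without (A2), and also for $\theta=2R'$, when $\theta$ is replaced by any such $\theta'$ in (9).

**Remark 4.** Under the assumptions of theorem 2(ii), propositions 2 and 3 also give

$$\sup\{|\langle\xi,h\rangle|:\ h\in X,\ \|h\|_{H^m}\le1,\ \|Th\|_R\le\delta\}\asymp\delta^\nu\qquad\text{as }\delta\to0.$$

For the lower bound, take a small multiple of $\ell^{m-\theta/2}h_\ell$. For $d\le3$ and integer $m\ge1$, this extends the modulus of continuity underlying [13, theorem 3.1] to states with saddles and to $R>2$.

## 4. Convergence rates with *a posteriori* parameter choice

We use the rules of [11, section 4], which go back to [8]. Fix $0<\underline\sigma<\overline\sigma<1$ and $\tau>1/\underline\sigma$. If $\|T_k(a_0-a_k^\delta)+g_k\|_R<\overline\sigma\|g_k\|_R$, set $a_{k+1}^\delta=a_0$. Otherwise choose $\alpha_k$ in (3) so that

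$$\underline\sigma\|g_k\|_R\le\|T_k(a_{k+1}^\delta-a_k^\delta)+g_k\|_R\le\overline\sigma\|g_k\|_R. \tag{30}$$

The iteration stops at

$$k_*=\min\{k:\|g_k\|_R\le\tau\delta\}. \tag{31}$$

Let $\mathcal B=\{a\in X:\mathcal P(a)\le\mathcal P(a^\dagger)\}$. We take $\|e^0\|$ so small that $\mathcal B\subset\mathcal D(F)$ and that, for $a,\tilde a\in\mathcal B$, the left-hand side of (12) is at most $\eta\|F(\tilde a)-F(a)\|_R$, where

$$\eta+\frac{1+\eta}\tau<\underline\sigma,\qquad2\eta<1-\overline\sigma. \tag{32}$$

The next proposition follows the argument of [11, 12]. We need it for comparison elements other than $a^\dagger$.

**Proposition 4.** *Under (2) with $\delta>0$ and (32), the iterates are well defined and lie in $\mathcal B$, and $k_*$ is finite. There is $\varepsilon_1>0$, independent of $\delta$ and $u^\delta$, such that*

$$\mathcal P(a_{k_*}^\delta)\le\mathcal P(\tilde a)\qquad\text{for all }\tilde a\in\mathcal B\text{ with }\|F(\tilde a)-u\|_R\le\varepsilon_1\delta. \tag{33}$$

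**Proof.** Choose $\varepsilon_1>0$ with $\eta+(1+\eta)(1+\varepsilon_1)/\tau\le\underline\sigma$. Suppose that $a_k^\delta\in\mathcal B$ and $\|g_k\|_R>\tau\delta$. Every $\tilde a$ as in (33), in particular $a^\dagger$, satisfies

$$\|T_k(\tilde a-a_k^\delta)+g_k\|_R\le(1+\eta)(1+\varepsilon_1)\delta+\eta\|g_k\|_R<\underline\sigma\|g_k\|_R. \tag{34}$$

The minimizer in (3) exists and is unique by reflexivity and strict convexity, and its linearized residual depends continuously on $\alpha_k$. By (34), this residual is below $\underline\sigma\|g_k\|_R$ for small $\alpha_k$. As $\alpha_k\to\infty$, it tends to the linearized residual of $a_0$. Hence (30) can be met whenever it is required.

Minimality, (30) and (34) give $\mathcal P(a_{k+1}^\delta)\le\mathcal P(\tilde a)$. The same inequality is trivial for an iterate equal to $a_0$. This proves $a_{k+1}^\delta\in\mathcal B$. In both kinds of step,

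$$\|g_{k+1}\|_R\le\overline\sigma\|g_k\|_R+\eta(\|g_k\|_R+\|g_{k+1}\|_R).$$

By (32) the residuals decrease geometrically, so $k_*$ is finite and (33) follows. □

**Theorem 3.** *Assume (A1)–(A4), and let $\|e^0\|$ be small enough for (32). Then the IRGNM with (30), (31) has the following properties as $\delta\to0$, uniformly over all data satisfying (2).*

*(i) If $\theta>2R'$, then $D(a_{k_*}^\delta)=O(\delta)$.*

*(ii) If $\theta<2R'$, then $D(a_{k_*}^\delta)=O(\delta^\kappa)$, with $\kappa<1$ from (9).*

*(iii) If $\theta<2R'$ and some active critical point has $\theta_c=\theta$, then, with $V$ from lemma 1,*

$$D(a_{k_*}^\delta)\asymp\delta^\kappa,\qquad\|a_{k_*}^\delta-a^\dagger\|_{H^m(V)}\asymp\delta^{\kappa/2}. \tag{35}$$

**Proof.** Put $h=a_{k_*}^\delta-a^\dagger$. The cone condition and (31) give $\|Th\|_R\le(1+\eta)(1+\tau)\delta$. Taking $\tilde a=a^\dagger$ in (33) gives $D(a_{k_*}^\delta)\le|\langle\xi,h\rangle|$. Assertions (i) and (ii) now follow from theorems 1(i) and 2(i). The upper bounds in (35) follow from (ii) and (11).

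For the lower bounds, consider $a^\dagger-\varepsilon\ell^{2m}h_\ell$ with a small fixed $\varepsilon>0$. By (4) and (29), its penalty is smaller than $\mathcal P(a^\dagger)$ by at least a constant times $\ell^{2m+\theta}$. In particular it lies in $\mathcal B$, where the cone condition applies. Let $\ell^{(2m+\theta)/\kappa}$ be a small fixed multiple of $t$. For all $0<t\le\bar t$, with some $\bar t>0$, we then obtain $\tilde a_t\in\mathcal B$ such that

$$\|F(\tilde a_t)-u\|_R\le t,\qquad\mathcal P(a^\dagger)-\mathcal P(\tilde a_t)\gtrsim t^\kappa. \tag{36}$$

Using $t=\varepsilon_1\delta$ in (33), followed by convexity and (23), we find

$$\delta^\kappa\lesssim\mathcal P(a^\dagger)-\mathcal P(a_{k_*}^\delta)\le|\langle\xi,h\rangle|\lesssim\|h\|_{H^m(V)}^{1-\nu}\delta^\nu+\delta.$$

The last term is negligible because $\kappa<1$. Since $(\kappa-\nu)/(1-\nu)=\kappa/2$, this gives $\|h\|_{H^m(V)}\gtrsim\delta^{\kappa/2}$. Finally, (11) gives $D(a_{k_*}^\delta)\gtrsim\delta^\kappa$. □

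The same comparison elements limit Tikhonov regularization under every parameter choice. The use of the decrease of the penalty is related to the converse result for linear problems in [7].

**Corollary 1.** *Under the assumptions of theorem 3(iii), for each small $\delta$ there are data satisfying (2) with the following property. For every $\alpha>0$, each minimizer $a_\alpha$ of $\|F(a)-u^\delta\|_R^r+\alpha\|a-a_0\|^p$ over $\mathcal D(F)$ satisfies $D(a_\alpha)\gtrsim\delta^\kappa$, with a constant independent of $\alpha$ and $\delta$.*

**Proof.** Take $u^\delta=F(\tilde a_\delta)$. Minimality gives $\mathcal P(a_\alpha)\le\mathcal P(\tilde a_\delta)$, so $a_\alpha\in\mathcal B$. Put $t=\max\{\delta,\frac12\|F(a_\alpha)-u^\delta\|_R\}$. Then $\|T(a_\alpha-a^\dagger)\|_R\lesssim t$.

If $t\le\bar t$, the residual of $\tilde a_t$ is at most that of $a_\alpha$, and hence $\mathcal P(a_\alpha)\le\mathcal P(\tilde a_t)$. By (36) and (7), $t^\kappa\lesssim D(a_\alpha)^{(1-\nu)/2}t^\nu$, so that $D(a_\alpha)\gtrsim t^\kappa\ge\delta^\kappa$.

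If $t>\bar t\ge\delta$, then $\|F(a_\alpha)-u\|_R\ge\bar t$. Thus $\|a_\alpha-a^\dagger\|\gtrsim1$, and (11) gives $D(a_\alpha)\gtrsim1$. □

## 5. Two classes of examples

We first consider $d\le2$. Assume (A1), (A3), (A4), a sufficiently small $\|e^0\|$, and $\xi\ne0$ at the critical points. By remark 1, the remaining assumptions of theorem 3(iii) hold whenever $\theta<2R'$.

On an interval, $a^\dagger u'$ has a strictly negative derivative, so (A1) is automatic and $\theta=1$. For $X=H^1$ we obtain

$$\|a_{k_*}^\delta-a^\dagger\|_{H^1}\asymp\delta^{1/3}\quad(R=2),\qquad\|a_{k_*}^\delta-a^\dagger\|_{H^1}\asymp\delta^{3/8}\quad(R=\infty).$$

In the plane, a single saddle forces $\theta=1$, whatever the Hessians are. A saddle must occur if $\Omega$ has a hole, since the basin of a single maximum is contractible. In all these cases

$$D(a_{k_*}^\delta)\asymp\delta^{\frac{2m+1}{2m+2+1/R}}.$$

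For $X=H^2$ and $L^2$ data, the norm error thus has exact order $\delta^{5/13}$.

As a second example, let $\Omega\subset\mathbb R^3$ be the ellipsoid with semi-axes $L_1\le L_2\le L_3$, and let $a^\dagger=f=1$. The state is a positive multiple of $1-\sum x_i^2/L_i^2$, so

$$\Sigma=\{0\},\qquad\theta=1+\frac{L_1^2}{L_2^2}+\frac{L_1^2}{L_3^2}.$$

Take $X=W^{1,4}$. Let $e^0$ be $\varepsilon$ times a function in $C_c^\infty(\Omega)$ which equals $1+x_1$ near the origin, with small $\varepsilon>0$. Then $\xi$ is smooth, $\xi(0)=\varepsilon^3$ and $\nabla e^0(0)\ne0$, so all our assumptions hold. Theorem 3 gives the following Bregman errors.

| Semi-axes | $\theta$ | $R=2$ | $R=6$ | $R=\infty$ |
|---|---|---|---|---|
| $(1,1,1)$ | $3$ | $\asymp\delta^{10/11}$ | $O(\delta)$ | $O(\delta)$ |
| $(1,1,2)$ | $9/4$ | $\asymp\delta^{34/41}$ | $\asymp\delta^{34/35}$ | $O(\delta)$ |
| $(1,2,2)$ | $3/2$ | $\asymp\delta^{14/19}$ | $\asymp\delta^{14/17}$ | $\asymp\delta^{7/8}$ |

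The exponent $R=6$ is the one proposed in [11] for three dimensions. With it, the benchmark condition holds in this example exactly when $\theta>12/5$.

## 6. Conclusions and remarks

For Morse–Smale states and under the stated nondegeneracy conditions, the number $\theta$ decides the benchmark source condition. Below the threshold $2R'$, it also determines the best variational inequality of the form (7) and the exact rate of the IRGNM. Additional smoothness of $a^\dagger-a_0$ does not improve that rate. A Banach data space can change the outcome: in three dimensions, (5) may hold for every $\xi\in C^2(\overline\Omega)$ with $L^R$ data, while for $L^2$ data it fails whenever $\xi$ is nonzero at the maximum.

Our lower bounds concern the IRGNM and Tikhonov regularization with the given penalty; they are not bounds for arbitrary reconstruction methods. We have not determined the exact order at $\theta=2R'$ or when (A2) fails, where the upper bounds of remark 3 lose an arbitrarily small power. Degenerate critical points and nontransversal connections between saddles are not covered.

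## References

[1] Alessandrini G 1986 An identification problem for an elliptic equation in two variables *Ann. Mat. Pura Appl.* **145** 265–95

[2] Bonito A, Cohen A, DeVore R, Petrova G and Welper G 2017 Diffusion coefficients estimation for elliptic partial differential equations *SIAM J. Math. Anal.* **49** 1570–92

[3] Bowen R and Ruelle D 1975 The ergodic theory of Axiom A flows *Invent. Math.* **29** 181–202

[4] Dang N V and Rivière G 2016 Spectral analysis of Morse–Smale gradient flows arXiv:1605.05516 (background on the flows in (A1))

[5] DiPerna R J and Lions P-L 1989 Ordinary differential equations, transport theory and Sobolev spaces *Invent. Math.* **98** 511–47

[6] Engl H W, Kunisch K and Neubauer A 1989 Convergence rates for Tikhonov regularisation of non-linear ill-posed problems *Inverse Problems* **5** 523–40

[7] Flemming J 2018 A converse result for Banach space convergence rates in Tikhonov-type convex regularization of ill-posed linear equations *J. Inverse Ill-Posed Probl.* **26** 639–46

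[8] Hanke M 1997 A regularizing Levenberg–Marquardt scheme, with applications to inverse groundwater filtration problems *Inverse Problems* **13** 79–95

[9] Hohage T and Werner F 2013 Iteratively regularized Newton-type methods for general data misfit functionals and applications to Poisson data *Numer. Math.* **123** 745–79

[10] Jin Q and Zhong M 2013 On the iteratively regularized Gauss–Newton method in Banach spaces with applications to parameter identification problems *Numer. Math.* **124** 647–83

[11] Kaltenbacher B and Hofmann B 2010 Convergence rates for the iteratively regularized Gauss–Newton method in Banach spaces *Inverse Problems* **26** 035007

[12] Kaltenbacher B, Schöpfer F and Schuster T 2009 Iterative methods for nonlinear ill-posed problems in Banach spaces: convergence and applications to parameter identification problems *Inverse Problems* **25** 065003

[13] Liu Y, Chang X and Hu Q 2026 Minimax estimation of linear functionals in the Darcy inverse problem arXiv:2611.01290

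[14] Nickl R and Paternain G P 2021 On some information-theoretic aspects of non-linear statistical inverse problems arXiv:2107.09488

[15] Palis J and de Melo W 1982 *Geometric Theory of Dynamical Systems* (New York: Springer)

[16] Richter G R 1981 An inverse problem for the steady state diffusion equation *SIAM J. Appl. Math.* **41** 210–21
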